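# Robust Monopoly Pricing with Several Goods: The Limits of Halving Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller knows demand up to an $\varepsilon$-contamination of a model distribution. She compares her revenue with that of a seller who knows the true distribution. For one good of nearly certain value, Bergemann & Schlag (2005) found that, as $\varepsilon\to0$, robust pricing leaves one half of the regret incurred by optimizing for the model. We ask what becomes of this fraction when an additive buyer is offered $k$ goods.

If the model is a single point of $(0,1)^k$, the fraction exceeds one half for $k\ge2$ and equals $(1+e^{-2})/2$ for every $k\geq3$. With many i.i.d. goods whose values are nondegenerate and bounded away from zero, the fraction tends to one, provided $\varepsilon$ vanishes subexponentially in $k$. Finally, we construct a two-good model in which the fraction is zero. Every mechanism that is optimal for this model has regret at least $\varepsilon/8$, yet minimax regret is $o(\varepsilon)$.

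**Keywords:** Multiproduct Monopoly, Interim Regret, Contamination, Bundling

**JEL Classification:** C79, D42, D82

## 1 Introduction

### 1.1 Motivation

How much does a seller gain by allowing for errors in her model of demand? Bergemann & Schlag (2005) give a quantitative answer for a single good. With probability $1-\varepsilon$ the buyer is drawn from the model distribution, and otherwise from an arbitrary one. The seller's *interim regret* is her shortfall relative to a seller who knows the resulting mixture.

If the model puts all its weight on a value $v_0$, then charging $v_0$ risks a regret of $\varepsilon v_0$. The best random price risks about $\varepsilon v_0/2$ (their Proposition 6 and Corollary 3). Regret is therefore linear in the uncertainty, and robust pricing halves it.

This paper examines how far these two conclusions extend. We keep the criterion, the neighborhoods and the zero production cost, and we change only the number of goods. Let $\bar R$ be minimax interim regret, and let $R_0$ be the lowest worst-case regret among mechanisms that are optimal for the model. We obtain three results on the fraction $\bar R/R_0$.

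First, we solve the case of near certainty. Suppose the model is a point $w\in(0,1)^k$. Let $\kappa$ be the share of the least valuable good in total value, or $1/e$ if that is larger. Then
$$\lim_{\varepsilon\to0}\frac{\bar R}{R_0}=\frac{1+(\kappa\ln\kappa)^2}{2}.$$
The limit is $1/2$ for one good and about $0.560$ for two equally valuable goods. For three or more goods it is $(1+e^{-2})/2\approx0.568$, whatever $w$ is. When total value is at most one, we also find the exact minimax mechanism for every $\varepsilon\le\min_iw_i$. It is built from three-part tariffs. With two or more goods, neither separate selling nor pure bundling attains the limit.

The constant $1/e$ is familiar from pricing without any prior. It appears here because the informed seller can offer an unusual buyer a bundle designed for him alone. The size of that bundle is highly uncertain even when $\varepsilon$ is small.

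Second, we consider the near certainty that comes from the law of large numbers. Values are i.i.d., nondegenerate and bounded away from zero. If $k\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(k)$, then $\bar R/R_0\to1$. The value of the grand bundle is almost known, but robust pricing gains nothing to first order.

Third, we construct a two-good model with $R_0\ge\varepsilon/8$ and $\bar R=o(\varepsilon)$. Robust pricing then removes the entire first-order regret. This cannot happen with one good (Lemma 1).

Section 2 sets up the model. Sections 3, 4 and 5 prove the three results in turn. Section 6 lists open questions.

### 1.2 Related Literature

Interim regret under contamination is studied in the January 2005 version of Bergemann & Schlag (2005). Bergemann & Schlag (2008, 2011) measure regret against a seller who observes the buyer's value.

For several goods and unrestricted uncertainty, Koçyiğit, Rujeerapaiboon & Kuhn (2022) show that separate random prices minimize maximal regret. Zhang (2022) observes that a random price for the grand bundle does so as well. Carroll (2017) obtains separation for maximin revenue with known marginals. Our Corollary 1 shows that both formats are suboptimal near certainty.

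Madarász & Prat (2017), Brustle, Cai & Daskalakis (2020) and Hart & Nisan (2025) bound the revenue lost through a misspecified prior. Under contamination, a bound of order $\varepsilon$ holds for any model-optimal mechanism. Our question concerns the best coefficient. The robust menu of Section 5 is a nonlinear variant of the price discount used in that literature.

Section 4 starts from the bundling results of Armstrong (1999) and Bakos & Brynjolfsson (1999). Section 5 treats optimal mechanisms as extreme points, following Manelli & Vincent (2007). Lahr & Niemeyer (2024) connect such extreme points to indecomposable convex bodies. Our rigidity argument through chains of triangles comes from that theory (Shephard 1963).

## 2 Model

### 2.1 Menus

The seller has $k$ goods and no costs. The buyer has additive values $v\in\Theta=[0,1]^k$. We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the grand bundle and $\mathbf e_1$ for the first unit vector.

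A *menu* $M$ is a compact set of options $(q,p)\in[0,1]^k\times\mathbb R_+$ that contains $(0,0)$. Here $q$ lists allocation probabilities and $p$ is a price. For $v\in\mathbb R^k_+$ let
$$u_M(v)=\max_{(q,p)\in M}\,(q\cdot v-p),$$
and let $t_M(v)$ be the highest price among the maximizers. We drop the subscript when the menu is clear. Randomizing over menus adds nothing, since the seller can offer the averaged options instead.

The map $r\mapsto t(rv)$ is nondecreasing and right-continuous. By the envelope theorem, $u(rv)/r$ has derivative $t(rv)/r^2$ almost everywhere. Hence, for $0<s<1$,
$$u(v)-\frac{u(sv)}s=\int_s^1\frac{t(rv)}{r^2}\,dr, \tag{1}$$
and therefore
$$\Big(\frac1s-1\Big)t(sv)\le u(v)-\frac{u(sv)}s\le\Big(\frac1s-1\Big)t(v). \tag{2}$$

### 2.2 Regret

Let $\Pi(M,F)=\int t_M\,dF$ and $\Pi^*(F)=\max_M\Pi(M,F)$. The maximum exists because menus with prices at most $k$ form a compact set in the Hausdorff metric, on which payments are upper semicontinuous.

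Fix a model distribution $F_0$ on $\Theta$ and $\varepsilon\in(0,1)$. The maximal interim regret of $M$, or *regret* for short, is
$$R(M)=\sup\big\{\Pi^*(F)-\Pi(M,F):\ F=(1-\varepsilon)F_0+\varepsilon G,\ G\in\Delta\Theta\big\}.$$
Let $L(M)=\Pi^*(F_0)-\Pi(M,F_0)$ be the loss of $M$ under the model. The revenue difference between two menus is linear in $G$, so
$$R(M)=\sup_{M',\,v\in\Theta}\Big\{(1-\varepsilon)\big(L(M)-L(M')\big)+\varepsilon\big(t_{M'}(v)-t_M(v)\big)\Big\}. \tag{3}$$
In particular, $R(M)\geq(1-\varepsilon)L(M)$. We compare
$$\bar R=\inf_MR(M)\qquad\text{and}\qquad R_0=\inf_{M:\,L(M)=0}R(M).$$

The following elementary bound serves as a yardstick.

**Lemma 1 (One Good)**
*Let $k=1$ and $F_0\ne\delta_0$, and let $p_0>0$ be the lowest optimal price. Then $\liminf_{\varepsilon\to0}\bar R/\varepsilon\ge p_0/2$. If $p_0$ is the only optimal price, then $\liminf_{\varepsilon\to0}\bar R/R_0\ge1/2$.*

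**Proof.** A one-good menu amounts to a random price $\tilde p$ (Myerson 1981). The profit $\pi(p)=pF_0([p,1])$ is upper semicontinuous and left-continuous. Put $\ell(p)=(1-\varepsilon)(\pi(p_0)-\pi(p))/\varepsilon$.

For $l\in(0,p_0)$ let $v_l$ be the lowest price with $\ell(v_l)\le l$. As $\varepsilon\to0$, $v_l\uparrow p_0$ uniformly in $l$. For small $\varepsilon$, left-continuity gives $\ell\ge l$ on $[0,v_l]$. Using the price $v_l$ and the type $v_l$ in (3),
$$R(M)/\varepsilon\ge\mathbb E\,\ell(\tilde p)-l+v_l-p_0\Pr(\ell(\tilde p)\ge l).$$
Averaging over $l\in(0,p_0)$ gives $R(M)/\varepsilon\ge p_0/2-o(1)$.

Now let $M$ post the unique optimal price. A rival price $p\le 1$ contributes at most $\varepsilon(p-\ell(p))$ to (3). This is positive only if $p=p_0+o(1)$. So $R_0\le\varepsilon p_0+o(\varepsilon)$. ■

For $F_0=\delta_0$ the problem is that of large uncertainty scaled by $\varepsilon$, and $\bar R=\varepsilon/e$ (Bergemann & Schlag 2005). With one good, regret is therefore never sublinear.

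## 3 Near Certainty

In this section $F_0=\delta_w$ with $w\in(0,1)^k$. Let $V=|w|$, and label the goods so that $m=w_1$ is the smallest value. We assume $\varepsilon\le m$.

Define $b(v)$ by
$$\Pi^*\big((1-\varepsilon)\delta_w+\varepsilon\delta_v\big)=(1-\varepsilon)V+\varepsilon b(v).$$
Thus $b(v)$ is the net worth of type $v$ to the informed seller. For $y\in(0,V]$ let
$$P_y(q)=y+(1-\varepsilon)(q\cdot w-y)_+,\qquad\gamma_y(v)=\max_{q\in[0,1]^k}\frac{q\cdot v}{P_y(q)}.$$
The function $P_y$ is a three-part tariff with list prices $w$. A fee of $y$ buys goods of list value $y$, and further purchases receive a discount of $\varepsilon$. Note that $P_y\le V$ and that $\gamma_y$ is nonincreasing in $y$. Also,
$$\gamma_y(w)=\frac V{\varepsilon y+(1-\varepsilon)V}.$$

**Lemma 2 (Informed Seller)**
*For $v\in\Theta$ we have $0\le b(v)\le V$. For $y\in(0,V]$, $b(v)\ge y$ holds if and only if $\gamma_y(v)\ge1$.*

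**Proof.** Selling the grand bundle at $V$ shows that $b\ge0$. If $w$ chooses $(q_0,p_0)$, then $t(v)\le p_0+(\mathbf 1-q_0)\cdot v$. Since $\varepsilon v\le w$, revenue is at most $q_0\cdot w+(\mathbf 1-q_0)\cdot w=V$. So $b\le V$.

Suppose $b(v)\ge y$, and let $v$ choose $(q,p)$ from an optimal menu. Type $w$ can imitate $v$, so he pays at most $V-(q\cdot w-p)_+$. Hence
$$\varepsilon p-(1-\varepsilon)(q\cdot w-p)_+\ge\varepsilon y. \tag{4}$$
The left side is increasing in $p$ and equals $\varepsilon y$ at $p=P_y(q)$. So $q\cdot v\ge p\ge P_y(q)$.

Conversely, suppose $q\cdot v\ge P_y(q)$. Offer $q$ at $p=P_y(q)$, and offer the grand bundle at $V-(q\cdot w-p)_+\ge p$. Type $w$ pays the latter price and type $v$ pays at least $p$. Since (4) holds with equality, $b(v)\ge y$. ■

The *shortfall* of a menu is $K=\sup_{v\in\Theta}(b(v)-t(v))\in[0,V]$. By (3),
$$R(M)=(1-\varepsilon)(V-t(w))+\varepsilon K. \tag{5}$$
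A small shortfall forces the seller to concede rents.

**Lemma 3 (Rents)**
*A menu with shortfall $K$ satisfies, for all $v\in\Theta$,*
$$t(v)\ge\int_K^V\mathbb I_{\{\gamma_y(v)\ge1\}}\,dy,\qquad u(v)\ge\int_K^V(\gamma_y(v)-1)_+\,dy.$$

**Proof.** By Lemma 2 the first integral equals $(b(v)-K)_+$. For the second bound, apply the first at the types $rv$, use $\gamma_y(rv)=r\gamma_y(v)$, and integrate as in (1) with $s\to0$. ■

Since $V-t(w)\ge u(w)$, Lemma 3 and (5) give $R(M)\ge\Phi(K)$, where
$$\begin{aligned}\Phi(K)&=\varepsilon K+(1-\varepsilon)\int_K^V(\gamma_y(w)-1)\,dy\\&=K-(1-\varepsilon)V-\frac{(1-\varepsilon)V}\varepsilon\ln\Big(1-\varepsilon+\frac{\varepsilon K}V\Big).\end{aligned}$$
The function $\Phi$ is increasing on $[0,V]$. Uniformly on this interval,
$$\Phi(K)=\frac{\varepsilon V}2\Big(1+\frac{K^2}{V^2}\Big)+O(\varepsilon^2). \tag{6}$$

The seller therefore wants the shortfall to be as small as possible. What limits her is that she has only one unit of the least valuable good. Define $K^*$ by
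$$\int_{K^*}^V\frac{dy}{P_y(\mathbf e_1)}=1. \tag{7}$$
If $m\le V/e$, then $K^*=V/e$. Otherwise,
$$K^*=m-\frac m\varepsilon\Big(1-e^{-\varepsilon(1+\ln(m/V))}\Big).$$
With $\kappa=\max\{1/e,\,m/V\}$, both cases give $K^*=-V\kappa\ln\kappa+O(\varepsilon)$.

**Proposition 1 (Near Certainty)**
*Let $F_0=\delta_w$ with $w\in(0,1)^k$, and let $\varepsilon\le m$.*

1. *$R_0=\varepsilon V$.*
2. *$\bar R\le\Phi(K^*)$, with equality if $V\le1$.*
3. *For every $V$, as $\varepsilon\to0$,*
$$\bar R=\frac{1+(\kappa\ln\kappa)^2}2\,\varepsilon V+O(\varepsilon^2).$$
*In particular, $\bar R/R_0\to(1+e^{-2})/2$ whenever $k\ge3$.*

**Proof.** (1.) A model-optimal menu has $t(w)=V$ and $u(w)=0$. By (2), $t(sw)=0$ for $s<1$. Since $\gamma_y(w)>1$ for $y<V$, we have $b(sw)\to V$ as $s\to1$. The shortfall is therefore $V$.

(2.) For each $Y\in[K^*,V]$ and each measurable family of allocations $q_y$, offer
$$\int_{K^*}^Y\frac{q_y}{P_y(q_y)}\,dy\qquad\text{at the price}\qquad Y-K^*,$$
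and take the closure of this set. In words, the buyer spends his money in successive increments, and increment $y$ is spent under the tariff $P_y$. Since $P_y(q)\ge q_iP_y(\mathbf e_1)$ for every good $i$, equation (7) shows that these allocations lie in $[0,1]^k$.

Optimizing each $q_y$ and then $Y$ yields the utility
$$u(v)=\int_{K^*}^V(\gamma_y(v)-1)_+\,dy.$$
By Lemma 2 the choice $Y=\max\{K^*,b(v)\}$ is optimal, so $t(v)\ge b(v)-K^*$. Type $w$ pays $V-K^*$. As $u(w)+t(w)\le V$, it follows that $u(w)\le K^*$.

Now add the grand bundle at the price $V-u(w)\geq V-K^*$. Type $w$ pays this price. Any type who switches to it pays at least $b(v)-K^*$. By (5), regret is at most $(1-\varepsilon)u(w)+\varepsilon K^*=\Phi(K^*)$.

For the converse let $V\le1$, and take any menu, with shortfall $K$. The type $v=V\mathbf e_1$ lies in $\Theta$ and has $\gamma_y(v)\ge V/P_y(\mathbf e_1)\ge1$. Adding the two bounds of Lemma 3,
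$$V\ge u(v)+t(v)\ge V\int_K^V\frac{dy}{P_y(\mathbf e_1)}.$$
So $K\ge K^*$ and $R(M)\ge\Phi(K^*)$.

(3.) The upper bound follows from (6). For the lower bound it suffices to consider menus with $R(M)\le\varepsilon V$. By (5), these have $u(w)=O(\varepsilon)$. Fix $\delta\in(0,1)$ so small that
$$v^\delta=(1-\delta)w+\delta V\mathbf e_1\in\Theta.$$
Write $\bar y=\max\{y,m\}$. An allocation with $q_1=1$ and $q\cdot w=\bar y$ has $P_y(q)\le\bar y$, so
$$\gamma_y(v^\delta)\ge1-\delta+\delta V/\bar y\ge1. \tag{8}$$
Lemma 3 then gives
$$u(v^\delta)+\delta t(v^\delta)\ge\delta V\int_K^V\frac{dy}{\bar y}.$$
On the other hand, let $v^\delta$ choose $q$. Type $w$ can imitate him, so
$$u(v^\delta)+t(v^\delta)=(1-\delta)\,q\cdot w+\delta Vq_1\le(1-\delta)\big(u(w)+t(v^\delta)\big)+\delta V.$$
Together these inequalities give $\int_K^Vdy/\bar y\le1+O(\varepsilon)$. The integral equals one at $K=-V\kappa\ln\kappa$, and its slope in $K$ is at most $-1/V$. Hence $K\ge-V\kappa\ln\kappa-O(\varepsilon)$, and (6) gives the bound.

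Finally, $k\ge3$ implies $m/V\le1/3<1/e$, so $\kappa=1/e$. ■

For $k=1$ we get $\Phi(K^*)=V(\varepsilon-1+e^{-\varepsilon})/\varepsilon$, which is the value found by Bergemann & Schlag (2005). With more goods, the standard formats fall short.

**Corollary 1 (Separation and Bundling)**
*Let $F_0=\delta_w$ with $w\in(0,1)^k$ and $k\ge2$. Even with random prices, separate selling has regret at least $\frac12\big(1+(1-m/V)^2\big)\varepsilon V-o(\varepsilon)$, and pure bundling has regret at least $\varepsilon V-o(\varepsilon)$. Both coefficients are strictly larger than that of $\bar R$.*

**Proof.** As before, we may assume $u(w)=O(\varepsilon)$.

Under separate selling take $\delta=\sqrt\varepsilon$. By (2), type $v^\delta$ pays at most $u(w)/\delta$ for goods $2,\dots,k$. He pays at most $m+\delta V$ for good 1. Since $b(v^\delta)=V$, the shortfall is at least $V-m-o(1)$.

Under bundling fix $\delta$ and $y<V$. By (8), $b(sv^\delta)\ge y$ for some $s<1$ that does not depend on $\varepsilon$. This type values the bundle as $sw$ does, so by (2) he pays $O(\varepsilon)$. The shortfall is therefore $V-o(1)$.

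Now apply (6), and note that $-\kappa\ln\kappa<1-\kappa\le1-m/V$. ■

## 4 Many Independent Goods

With many independent goods the value of the grand bundle is nearly certain, so one might expect the fraction in Proposition 1 to reappear. It does not. The informed seller needs only one special bundle, and an ordinary buyer is very unlikely to want it. The robust seller would have to offer a great many, and an ordinary buyer would find one that suits him.

**Proposition 2 (Many Independent Goods)**
*Under $F_0$, let the $k$ values be i.i.d. draws from a fixed distribution on $[\underline v,1]$, with $\underline v>0$, mean $\mu$ and variance $\sigma^2>0$. Let $k\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(k)$. Then*
$$\frac{\bar R}{\varepsilon\mu k}\to1\qquad\text{and}\qquad\frac{R_0}{\varepsilon\mu k}\to1.$$

**Proof.** Let $X\sim F_0$. Selling the grand bundle at $\mu k-k^{2/3}$ shows that $\Pi^*(F_0)=\mu k-o(k)$. Call a menu *good* if its loss is at most $2\varepsilon k$. Uniformly over good menus,
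$$\mathbb E\,t(X)=\mu k-o(k),\qquad\mathbb E\,u(X)=o(k). \tag{9}$$

*Upper bound.* If $M$ is model-optimal and $\varepsilon\le1/2$, only good menus $M'$ contribute positive terms to (3). Let $X$ choose $q$ from such a menu. Any $v\in\Theta$ can imitate $X$, so
$$t_{M'}(v)\le t_{M'}(X)+|\mathbf 1-q|\le t_{M'}(X)+\frac{|X|-t_{M'}(X)}{\underline v}.$$
Taking expectations gives $t_{M'}(v)\le\mu k+o(k)$. Hence $\bar R\le R_0\le\varepsilon(\mu k+o(k))$.

*Lower bound.* It suffices to consider menus $M$ with $R(M)\le\varepsilon k$, and these are good. Fix $\delta\in(0,1)$ and put $\alpha=1-\delta+\delta\mu$. Define $s<1$ by
$$s(\alpha\mu+\delta\sigma^2)=\alpha\mu+\delta\sigma^2/2.$$
Given $X$, consider the type $x=sX$ and the allocation with $q_i=1-\delta+\delta X_i$. By (2), $u(x)+t(x)\le u(X)/(1-s)$. By (9), Markov's inequality and the law of large numbers, some realization of $X$ satisfies
$$|q|=\alpha k+o(k),\qquad q\cdot x=(\alpha\mu+\delta\sigma^2/2)k+o(k),\qquad u(x)+t(x)=o(k).$$

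Fix this $x$ and $q$. Form $M'$ by adding $q$ to $M$ at the price $p=(\alpha\mu+\delta\sigma^2/4)k$. For large $k$, type $x$ strictly prefers the new option. A fresh draw $X'$ from $F_0$ changes his payment only if $q\cdot X'\ge p$. By Hoeffding's inequality this has probability at most
$$\exp\big(-2(p-\mu|q|)^2/k\big),$$
which is exponentially small in $k$ and hence $o(\varepsilon)$. So $L(M')\le L(M)+o(\varepsilon k)$. By (3),
$$R(M)\ge\varepsilon p-o(\varepsilon k)\ge\varepsilon k\big((1-\delta)\mu-o(1)\big).$$
As $\delta$ is arbitrary, the claim follows. ■

## 5 Sublinear Regret

The results so far might suggest that one half is a general lower bound on $\bar R/R_0$. With two goods, there is no positive lower bound.

**Proposition 3 (Sublinear Regret)**
*There is a distribution $F_0$ on $[0,1]^2$ such that $R_0\ge\varepsilon/8$ for every $\varepsilon\in(0,1)$, while $\bar R=o(\varepsilon)$ as $\varepsilon\to0$.*

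In the model we construct, the optimal payment is continuous except at a single type $c$, who is indifferent among options with a whole interval of prices. The robust seller spreads this jump out by discounting each price level on a different scale. The model makes this cheap for her. It also makes it costly for the informed seller to gather the pieces of the jump together again.

### 5.1 A Rigid Menu

Let $c=(\frac18,\frac18)$. Let $D$ be the rhombus with vertices $0$, $(\frac23,\frac13)$, $\mathbf 1$ and $(\frac13,\frac23)$. Let $\mathcal U$ be the set of convex nondecreasing functions on $\mathbb R^2_+$ that vanish at $0$ and are 1-Lipschitz in $\ell_1$. This set contains every $u_M$ and is compact under locally uniform convergence.

Given a price function $p$ on $D$, the *cell* $C(a)$ is the convex set of types in $\Theta$ for whom $a\in D$ is a best allocation.

**Lemma 4 (Rigid Menu)**
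*There are a convex function $p$ on $D$ with $p(0)=0$ and a countable set $S\subset D$ containing $0$ and $\mathbf 1$ such that the menu $M_0=\{(q,p(q)):q\in D\}$, with utility $u_0$ and payment $t_0$, has the following properties.*

1. *The function $p$ is 1-Lipschitz in $\|\cdot\|$, $p(q)\ge|q|/16$, and $0\le p(\mathbf 1)-p(q)\le3|\mathbf 1-q|/16$.*
2. *Every type in $\Theta\setminus\{c\}$ has a unique best allocation. The best allocations of $c$ form a strictly convex body $Q$, and $\max_Qp-\min_Qp\ge1/8$.*
3. *Each cell $C(a)$ with $a\in S$ has nonempty interior, and $S\cap\partial Q$ is dense in $\partial Q$.*
4. *If $u\in\mathcal U$ is affine on each of these cells, with gradient $0$ on $C(0)$ and $\mathbf 1$ on $C(\mathbf 1)$, then $u=u_0$.*

**Proof.** Each coordinate of $\mathbf 1-q$ is at least $|\mathbf 1-q|/3$ for $q\in D$. Property 1 will therefore imply
$$[0,\tfrac1{16}]^2\subset C(0),\qquad\text{and every }v\text{ with }|v|>\tfrac9{16}\text{ strictly prefers }\mathbf 1. \tag{10}$$
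The construction has four steps.

*Step 1: Subdivision.* We build convex piecewise affine functions $g_0\ge g_1\ge\dots\ge0$ on $D$, starting from
$$g_0(q)=\tfrac1{100}\big(|q_1+q_2-1|+3|q_1-q_2|-\tfrac12\big)_+.$$
Put $p_n(q)=c\cdot q+g_n(q)-g_0(0)$, with utility $U_n$ and cells $C_n(a)$. A *piece* of $g_n$ is a maximal polygon on which it is affine. The zero set $Q_n$ will always be a piece in the interior of $D$. For $n=0$ the other pieces are four trapezoids.

To *lower* a function at a point means to add a point below its graph and take the lower convex hull. We obtain $g_{n+1}$ from $g_n$ by the following operations, performed one at a time.

- (i) Lower slightly at the barycenter of each piece other than $Q_n$.
- (ii) Lower slightly at the midpoint of each edge of $g_n$ that is not an edge of $Q_n$.
- (iii) For each edge of $Q_n$, lower to zero at a point just outside $Q_n$ and close to the midpoint of that edge.

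For a small perturbation, the added point lies strictly below the planes of the pieces containing its base. It lies strictly above all other planes, except that in (iii) it lies on the zero plane. So the pieces containing the base are cut into triangles with a corner at the new point. In (iii), the thin triangle on the old edge joins the zero set. Nothing else changes, and old vertices remain vertices with the same values.

The function, and the gradients on the new triangles outside the zero set, change as little as we please. We can thus keep all gradients of $p_n$ in $(\frac1{16},\frac3{16})^2$.

For $n\ge1$, every piece other than $Q_n$ is a triangle. Let $h_n$ be their largest diameter. Each stage is a small perturbation of barycentric subdivision, which multiplies diameters by at most $2/3$. So we can ensure $h_{n+1}\le\frac34h_n$.

*Step 2: Rigidity at stage $n\ge1$.* Let $u\in\mathcal U$ be affine on $C_n(a)$ for each vertex $a$, with gradient $a^*$. Suppose $0^*=0$ and $\mathbf 1^*=\mathbf 1$.

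The gradients of $p_n$ are interior to $\Theta$. So each of these cells has nonempty interior, and for each edge $ab$ the cells of $a$ and $b$ share a segment orthogonal to $a-b$. It follows that $a^*-b^*$ is a multiple of $a-b$. Summing around a triangle shows that its three edges have the same multiplier.

The set $\operatorname{int}D\setminus Q_n$ stays connected when the vertices are removed, so any two triangles are linked by a chain of shared edges. The multiplier is therefore the same for all edges. The conditions at $0$ and $\mathbf 1$ give $a^*=a$ for every vertex, and so $u=U_n$ on $\Theta$.

This conclusion is stable. There are compact convex sets $B_n(a)\subset\operatorname{int}C_n(a)$, with nonempty interiors, such that the same hypotheses on the sets $B_n(a)$ imply $|u-U_n|\le1/n$ on $\Theta$. Otherwise we could exhaust the interiors of the cells by such sets, and a limit of counterexamples in $\mathcal U$ would contradict the previous paragraph.

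*Step 3: Tolerances.* Under $p_n$, the best allocations of any $v\ne c$ lie in a single triangle. By compactness there is $\tau_n>0$ with the following two properties.

- If $v\in\Theta$ and $\|v-c\|\ge1/n$, the allocations within $\tau_n$ of optimal for $v$ form a set of diameter at most $2h_n$.
- The set $\{g_n\le\tau_n\}$ lies within distance $1/n$ of $Q_n$.

We make all later perturbations so small that $g_n-g_{n'}<\tau_n$ and $B_n(a)\subset\operatorname{int}C_{n'}(a)$ for every $n'>n$. Each operation faces only finitely many such requirements. The inclusions can be preserved because a type interior to the cell of $a$ strictly prefers $a$ to the barycenter or midpoint being perturbed.

*Step 4: The limit.* Let $g=\lim g_n$ and $p=\lim p_n$, and let $S$ be the set of all vertices. Convergence is uniform because the functions share a Lipschitz constant. Property 1 follows from the bounds on the gradients. Each $C(a)$ with $a\in S$ contains some $B_n(a)$. The first property of $\tau_n$ gives a unique best allocation to every $v\ne c$.

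The best allocations of $c$ form the set $Q=\{g=0\}$, on which $p$ is affine with gradient $c$. This set contains $(\frac14,\frac14)$ and $(\frac34,\frac34)$, whose prices differ by $1/8$.

A vertex $a$ of $Q_n$ lies in $Q$ and is the unique best allocation of the types interior to $C(a)$. So it is an extreme point of $Q$. Every point of $\partial Q$ is within $1/n+h_n$ of such a vertex. A planar convex body whose extreme points are dense in its boundary is strictly convex. This proves properties 2 and 3.

For property 4, Step 2 gives $|u-U_n|\le1/n$ on $\Theta$ for all $n$, so $u=u_0$ on $\Theta$. Outside $\Theta$, convexity gives $u(v)\ge|v|-p(\mathbf 1)=u_0(v)$. The Lipschitz bound $u(v)\le u(v/|v|)+|v|-1$ gives the reverse inequality. ■

### 5.2 The Model Distribution

We next show that a linear penalty on the buyer's utility can be turned into a revenue objective. For $v\in(0,1)^2$ write $v=r\theta$ with $r=\min\{1,|v|\}$. Then $\theta=\theta(v)$ lies in $(0,1)^2$ and $|\theta|\ge1$. Define
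$$E_M(v)=\big(|\theta|-u(\theta)-t(\theta)\big)+32\,u(\theta/32).$$
Both terms are nonnegative. They vanish when $\theta$ receives the grand bundle and $\theta/32$ receives no rent. By (10), $E_{M_0}\equiv0$.

**Lemma 5 (Penalties)**
*Let $\nu^+$ and $\nu^-$ be finite nonzero measures on $(0,1)^2$. There are a distribution $F_0$ on $\Theta$ and constants $Z>0$ and $W$ such that every menu satisfies*
$$Z\,\Pi(M,F_0)\le W-\int u_M\,d(\nu^+-\nu^-)-\int E_M\,d(\nu^++\nu^-),$$
*with equality if $E_M\equiv0$.*

**Proof.** We define two measures on the ray of types $s\theta(v)$. The equal-revenue measure $\rho_v$ has density $s^{-2}$ on $[\frac1{32},1]$ and a unit atom at $s=1$. The measure $\omega_v\le\rho_v$ has density $rs^{-2}$ on $[\frac1{32},r]$, and is zero if $r\le\frac1{32}$.

By (1), $\int t\,d\rho_v=|\theta|-E_M(v)$. If $r>\frac1{32}$, then $\int t\,d\omega_v=u(v)-32r\,u(\theta/32)$. If $r\le\frac1{32}$, then $u(v)\le u(\theta/32)$. In both cases,
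$$\Big|\int t\,d\omega_v-u(v)\Big|\le E_M(v).$$
Now take $W=2\int|\theta|\,d(\nu^++\nu^-)$, and let $ZF_0$ be the finite positive measure
$$\int(2\rho_v-\omega_v)\,d\nu^+(v)+\int(2\rho_v+\omega_v)\,d\nu^-(v).\qquad■$$

Our penalty measures how far $u$ is from being affine on the cells. For each $a\in S$ choose a countable dense set of pairs $(x,x')\in C(a)\times\operatorname{int}C(a)$. If $a\in Q$, include a pair with $x=c$. Enumerate all resulting triples as $(a_j,x_j,x_j')$, $j\ge1$. Let $d_j\in(0,1]$ be the distance from $x_j'$ to $\partial C(a_j)$.

Put $\beta(q)=(1+p(q))/2\in[\frac12,1)$ and $\beta_j=\beta(a_j)$. Let
$$X_j=(1-\lambda_j)x_j+\lambda_jx_j',\qquad\text{where }\Pr(\lambda_j\le s)=s^{1/\beta_j-1}\text{ for }s\in[0,1].$$
The mean $\bar x_j$ of $X_j$ is interior to $C(a_j)$, and so is $X_j$ almost surely. By Jensen's inequality,
$$A_j(u)=\mathbb E\,u(X_j)-u(\bar x_j)\ge0.$$

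We define $F_0$ by applying Lemma 5 to
$$\nu^+=\sum_j2^{-j}d_j\,\mathrm{Law}(X_j),\qquad\nu^-=\sum_j2^{-j}d_j\,\delta_{\bar x_j}.$$
Since $A_j(u_0)=0$ for all $j$, the menu $M_0$ is optimal for $F_0$. Moreover,
$$Z\,L(M)\ge\sum_j2^{-j}d_jA_j(u_M)+\int E_M\,d(\nu^++\nu^-), \tag{11}$$
with equality if $E_M\equiv0$.

**Lemma 6 (Nearly Optimal Menus)**

1. *If $L(M_n)\to0$, then $u_{M_n}\to u_0$ locally uniformly.*
2. *Let $\ell$ be the affine utility function of the option that $\bar x_j$ chooses from a menu $M$. Then $u_M(x_j)-\ell(x_j)\le4A_j(u_M)^{\beta_j}$.*

**Proof.** (1.) Let $u\in\mathcal U$ be a subsequential limit. By (11), $A_j(u)=0$, so $u$ is affine on each segment $[x_j,x_j']$. By density, it is affine on each cell $C(a)$ with $a\in S$.

Take $j$ with $a_j=0$ and let $\theta=\theta(\bar x_j)$. Since $\bar x_j$ is an atom of $\nu^-$, we have $E_{M_n}(\bar x_j)\to0$. So $u(\theta/32)=0$, and the allocation chosen by $\theta$ tends to $\mathbf 1$. By (10), $\theta/32$ is interior to $C(0)$ and $\theta$ is interior to $C(\mathbf 1)$. As $u\ge0$, its gradients on these two cells are $0$ and $\mathbf 1$. Lemma 4 gives $u=u_0$.

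(2.) We have $A_j(u_M)=\mathbb E\,(u_M-\ell)(X_j)$. The integrand is nonnegative and 2-Lipschitz in $\lambda_j$, and it vanishes at $\bar x_j$. Let $s\le2$ be its value at $\lambda_j=0$. It is at least $s/2$ whenever $\lambda_j\le s/4$. Hence
$$A_j(u_M)\ge(s/2)(s/4)^{1/\beta_j-1}\ge(s/4)^{1/\beta_j}.\qquad■$$

### 5.3 The Robust Menu

For small $\varepsilon$ put $\eta=\varepsilon/\ln^2(1/\varepsilon)$ and $\varphi(y)=\eta^{(1+y)/2}$. The robust menu $M^\varepsilon$ offers each $q\in D$ at the discounted price
$$p^\varepsilon(q)=p(q)-\big(\varphi(0)-\varphi(p(q))\big).$$
The function $\varphi$ is convex and decreasing, with $|\varphi'|\le1/2$. So $p/2\le p^\varepsilon\le p$, and the discount is largest on the grand bundle. By Lemma 4 and (10), $E_{M^\varepsilon}\equiv0$. Also, $p^\varepsilon\to p$ uniformly as $\varepsilon\to0$.

**Proof of Proposition 3.** There are three steps.

*Step 1: Model-optimal menus have linear regret.* Let $L(M)=0$. Then $u_M=u_0$ by Lemma 6. Put $y_-=\min_Qp$ and $y_+=\max_Qp$. For $s<1$, the cheapest option in $Q$ shows that $u_0(sc)\ge su_0(c)-(1-s)y_-$. By (2), $t_M(sc)\le y_-$.

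Let $M'$ be $M_0$ with all prices multiplied by $s$. Then $t_{M'}(v)=s\,t_0(v/s)\ge s\,t_0(v)$. So $L(M')\le(1-s)\Pi^*(F_0)$ and $t_{M'}(sc)=sy_+$. Letting $s\to1$ in (3) gives $R(M)\ge\varepsilon(y_+-y_-)\ge\varepsilon/8$.

*Step 2: The robust menu is cheap.* Let $\Lambda=\ln(1/\eta)\ge1$. The ball of radius $\lambda_jd_j$ around $X_j$ lies in $C(a_j)$. Under $p$, type $X_j$ therefore prefers $a_j$ to any $q$ by at least $\lambda_jd_j\|q-a_j\|$.

The discount on $q$ exceeds the discount on $a_j$ by
$$\varphi(p(a_j))-\varphi(p(q))\le\eta^{\beta_j}\min\{1,\,\Lambda\|q-a_j\|\}.$$
Let $\ell$ be the affine utility function of buying $a_j$ from $M^\varepsilon$. Then $(u_{M^\varepsilon}-\ell)(X_j)$ is at most $\eta^{\beta_j}$, and it is zero when $\lambda_j\ge\eta^{\beta_j}\Lambda/d_j$. Since $\ell\le u_{M^\varepsilon}$ and $1/\beta_j-1\le1$,
$$A_j(u_{M^\varepsilon})\le\mathbb E\,(u_{M^\varepsilon}-\ell)(X_j)\le\eta^{\beta_j}\Big(\frac{\eta^{\beta_j}\Lambda}{d_j}\Big)^{1/\beta_j-1}\le\frac{\eta\Lambda}{d_j}.$$
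Equality in (11) now gives $L(M^\varepsilon)\le\eta\Lambda/Z=o(\varepsilon)$.

*Step 3: No nearly optimal menu collects much more from any type.* Payments on $\Theta$ are at most 2. For $\varepsilon\le1/2$, a menu $M'$ with $L(M')>4\varepsilon$ therefore contributes at most $L(M^\varepsilon)$ to (3). It remains to prove the following claim.

*If $\varepsilon_n\to0$, $L(M_n)\le4\varepsilon_n$ and $v_n\in\Theta$, then*
$$\limsup_n\big(t_{M_n}(v_n)-t_{M^{\varepsilon_n}}(v_n)\big)\le0.$$

Write $u_n=u_{M_n}$, so that $u_n\to u_0$ by Lemma 6. Let $v_n$ choose $q_n$ from $M^{\varepsilon_n}$ and $q_n'$ from $M_n$. Pass to a subsequence that attains the upper limit and along which $v_n\to v$, $q_n\to\bar q$ and $q_n'\to q'$. Then $\bar q$ is a best allocation of $v$ under $p$, and $t_{M^{\varepsilon_n}}(v_n)\to p(\bar q)$.

Suppose first that $v\ne c$. Then $p(\bar q)=t_0(v)$. Apply the left inequality of (2) to $M_n$ at $v_n/s$, and the right inequality to $M_0$ at $v/s$. This gives $\limsup t_{M_n}(v_n)\le t_0(v/s)$ for every $s<1$. Letting $s\to1$ proves the claim in this case.

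Now let $v=c$. Then $q'\in\partial u_0(c)=Q$ and $t_{M_n}(v_n)\to p(q')$. Suppose, for a contradiction, that $p(q')>p(\bar q)$. Put $z_n=v_n-c$.

In $M^{\varepsilon_n}$, type $v_n$ prefers $q_n$ to $q'$. Under $p$, type $c$ prefers $q'$ to $q_n$. Adding these two inequalities gives
$$(q_n-q')\cdot z_n\ge\varphi(p(q_n))-\varphi(p(q'))=\varepsilon_n^{\beta(\bar q)+o(1)}.$$
So $\|z_n\|\ge\varepsilon_n^{\beta(\bar q)+o(1)}$. Along a further subsequence, $z_n/\|z_n\|$ converges to a unit vector $\zeta$ with
$$\bar q\cdot\zeta\ge q'\cdot\zeta. \tag{12}$$

Take any $a\in S\cap\partial Q$ with $p(a)>p(\bar q)$, and an index $j$ with $a_j=a$ and $x_j=c$. Let $\ell_n$ be the affine utility function of the option that $\bar x_j$ chooses from $M_n$. Its gradient tends to $a$, because $\bar x_j$ is interior to $C(a)$. By (11), $A_j(u_n)=O(\varepsilon_n)$. Lemma 6 and $\beta(a)>\beta(\bar q)$ then give
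$$u_n(c)-\ell_n(c)=O\big(\varepsilon_n^{\beta(a)}\big)=o(\|z_n\|).$$
Type $c$ can imitate $v_n$, and $v_n$ can imitate $\bar x_j$. Hence
$$u_n(c)+q_n'\cdot z_n\ge u_n(v_n)\ge\ell_n(v_n)=u_n(c)+a\cdot z_n+o(\|z_n\|).$$
It follows that $q'\cdot\zeta\ge a\cdot\zeta$.

By density, this inequality extends to all points of $\partial Q$ priced above $p(\bar q)$. Every point of $Q$ lies on a chord of constant price, so
$$q'\cdot\zeta\ge q\cdot\zeta\qquad\text{for all }q\in Q\text{ with }p(q)>p(\bar q). \tag{13}$$

Since $Q$ is strictly convex, the midpoint of $\bar q$ and $q'$ is interior to $Q$. Its price exceeds $p(\bar q)$. By (12), its inner product with $\zeta$ is at least $q'\cdot\zeta$. Moving it slightly in the direction $\zeta$ contradicts (13).

This proves the claim. Together with Step 2 and (3), it gives $R(M^\varepsilon)=o(\varepsilon)$. ■

## 6 Conclusion

For one good with a unique optimal price, robust pricing can remove at most half of the first-order interim regret. With several goods there is no such rule. Near an interior point with three or more goods, it removes about 43 percent. Under the conditions of Proposition 2 it removes nothing in the limit. In the two-good model of Section 5 it removes everything.

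Three questions remain open. The distribution in Section 5 is built for the purpose, and we do not know whether a smooth density can produce sublinear regret. Our argument there uses compactness and gives no rate, so the fastest possible decay with two goods is unknown. Finally, when the model buyer's total value exceeds one, Proposition 1 determines minimax regret only up to $O(\varepsilon^2)$.
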